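\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{thmm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remm}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Stealthy-Attack Uniqueness: Perfect Attacks on Linear Parabolic PDEs with a Time-Varying Reaction Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Dey showed that stealthy actuator attacks on a one-dimensional, boundary-sensed parabolic PDE are unique if the reaction coefficient is constant and the actuator profile is $C^2$ and non-zero at the sensor. Uniqueness rules out perfect attacks, which leave the output unchanged without any mismatch in the initial state. We study how far it extends to bounded coefficients that depend on space and time. First, we prove uniqueness for every $L^2$ profile whose Laplace transform satisfies a lower bound in a sector. Next, we show that the exponent in this bound is optimal. For the profiles $2^{-b(\log_2x)^2}$, where $x$ is the distance to the sensor, no perfect attack exists if $0<b\leqslant2$. If $b>2$, then on any finite horizon a suitably chosen, arbitrarily small real perturbation of the coefficient admits one. For the standard bump profile the perturbation can be smooth, and the attack changes the state nowhere outside the actuator. Finally, we construct a profile that lies between two positive constants, is discontinuous only at the sensor, and admits perfect attacks for all time under suitable arbitrarily small perturbations.
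\end{abstract}

\section{INTRODUCTION}

An attack that does not alter the measurements of a Cyber-Physical System defeats every detector. For finite-dimensional linear plants, such attacks are described by the zero dynamics \cite{PDB,TSSJ}. The most severe ones remain hidden even when the defender knows the initial state \cite{MTJS}. Roy and Dey \cite{RD} studied stealthy attacks on a reaction-diffusion Partial Differential Equation (PDE) with one boundary sensor. Their Theorem~2 gives a unique attack masking a given admissible initial mismatch, provided that the actuator profile is $C^2$ and does not vanish at the sensor. Their detector design allows for modelling uncertainty, but this theorem concerns an exactly constant reaction coefficient. Here we ask which profiles retain uniqueness when the coefficient varies.

Mathematically, the question is whether one observation point determines the temporal factor of a heat source. Two methods are available, and \cite{LLY} surveys them together with their fractional versions. If the spatial factor is regular and non-zero at the sensor, the problem reduces to a Volterra equation of the second kind \cite{POV,FK}. This is also the method of \cite{RD}. If the spatial factor vanishes there, uniqueness follows from Titchmarsh's convolution theorem \cite{Tit,LRY}, and weak stability estimates are known \cite{LZ}. The second method needs time invariance. Non-uniqueness is known when observation begins only after the source has stopped \cite{CLY}. For observation throughout the attack, we know of no counterexample. We also know of no uniqueness theorem that covers both general bounded coefficients and profiles vanishing at the sensor.

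Our tools come from unique continuation. The positive result uses Carleman estimates with linear weights, as in \cite{KRS}, and optimizes over the weight, an idea used in \cite{Wol}. The examples follow the classical scheme in which one builds an approximate solution and then defines the coefficient by division \cite{Mes,AB}. The second example also passes between modes of increasing frequency, as in \cite{Pli,Mil,Mes}. Those constructions do not apply directly, because unique continuation does hold for the one-dimensional heat equation with a bounded potential. Any failure here must be caused by the single scalar input.

The main contribution of this paper is \textit{a criterion with an optimal exponent for the absence of perfect attacks under bounded uncertainty in the reaction coefficient}. It is stated in terms of a ratio $\kappa(z)$, defined in \eqref{kappa}, which measures cancellation in the Laplace transform of the profile. Specifically:
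\begin{enumerate}[label={\roman*)}]
\item If $\kappa(z)\geqslant c|z|^{-2}(\ln|z|)^{p}$ with $p>3/2$ for large $z$ in $|\arg z|\leqslant\pi/4$, then no bounded coefficient admits a perfect attack (Theorem~\ref{T1}). The profile need only be in $L^2$.
\item For smooth flat profiles satisfying Assumption~\ref{A2}, a bound $\kappa(z)\leqslant C|z|^{-\sigma}$ with $\sigma>2$ in a subsector yields an explicit perfect attack on any finite horizon, under a suitable arbitrarily small real perturbation (Theorem~\ref{T2}). For $2^{-b(\log_2x)^2}$ the threshold is exactly $b=2$ (Corollary~\ref{C2}).
\item A positive lower bound on the profile does not suffice for uniqueness if continuity at the sensor is dropped (Theorem~\ref{T3}).
\end{enumerate}
The examples are worst-case statements: the perturbation is constructed together with the attack.

Section~\ref{S2} formulates the problem. Section~\ref{S3} proves the uniqueness criterion, and Section~\ref{S4} constructs the attacks. Section~\ref{S5} applies the results to concrete profiles, and Section~\ref{S6} concludes.

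\medskip
\noindent\textbf{Notation:} We write $L=\partial_t-\partial_x^2$ and $|h|_\gamma^2=\int_0^Te^{-2\gamma t}|h(t)|^2dt$. For a function of $(x,t)$, $|v(x)|_\gamma$ means $|v(x,\cdot)|_\gamma$. The positive constants $c,C$ may change from line to line, and $F\asymp G$ means $cG\leqslant F\leqslant CG$. Auxiliary symbols are local to their subsection.

\section{PROBLEM SETUP}\label{S2}

We use the plant of \cite{RD}, with $x$ replaced by $1-x$ so that the sensor is at $x=0$. The constant reaction coefficient $\alpha$ is perturbed by a real function $a\in L^\infty$. Consider an attacked run and an unattacked run with the same coefficient, initial state and nominal input. Their difference satisfies
\begin{align}
&u_t=u_{xx}+(\alpha+a(x,t))u+D(x)\delta(t),\quad 0<x<1,\ 0<t<T,\label{pde}\\
&u_x(0,t)=u_x(1,t)=0,\quad u(x,0)=0,\quad y(t)=u(0,t).\label{bc}
\end{align}
Here $\delta\in L^2(0,T)$ is the attack, and $D\in L^2(0,1)\setminus\{0\}$ is the actuator profile, called $D_a$ in \cite{RD}. Both are real. The problem has a unique solution in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. Multiplying $u$ and $\delta$ by $e^{-\alpha t}$ removes $\alpha$, so we take $\alpha=0$ throughout.

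\begin{deff}[Perfect attacks]
A non-zero $\delta\in L^2(0,T)$ is a perfect attack if $y=0$ on $(0,T)$. The profile $D$ is \emph{secure} if no perfect attack exists for any $T$ and any bounded $a$. It is \emph{fragile} if, for all $T,\varepsilon>0$, some real $a$ with $\|a\|_\infty\leqslant\varepsilon$ admits a perfect attack.
\end{deff}

Two distinct attacks that mask the same initial mismatch differ by a perfect attack. Conversely, a perfect attack can be added to any stealthy attack. Thus uniqueness in \cite[Theorem~2]{RD} is equivalent to the absence of perfect attacks. Every non-zero multiple of a perfect attack is again perfect. Hence the state deviation can be made arbitrarily large without affecting any detector, even one that knows $a$ and the initial state.

\begin{remm}\label{R1}
If $a=a(x)$, no profile admits a perfect attack. Indeed, $y=h*\delta$ with $h(t)=\sum_n\langle D,e_n\rangle e_n(0)e^{\lambda_nt}$, where $(\lambda_n,e_n)$ are the Neumann eigenpairs of $\partial_x^2+a$. The eigenvalues are simple and $e_n(0)\neq0$. So $h$ is integrable on $(0,T)$, analytic and not identically zero, and Titchmarsh's theorem \cite{Tit} applies. Time dependence of $a$ is therefore essential in our examples.
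\end{remm}

We extend $D$ to $[0,2]$ by $D(2-x)=D(x)$, and by zero elsewhere. Define
\begin{equation}\label{kappa}
\widehat D(z)=\int_0^2D(\xi)e^{-z\xi}d\xi,\qquad M(\lambda)=\int_0^2|D(\xi)|e^{-\lambda\xi}d\xi,\qquad \kappa(z)=\frac{|\widehat D(z)|}{M(\re z)}\leqslant1 .
\end{equation}
The variable $z$ is the square root of the temporal Laplace variable, so the relevant sector is $|\arg z|\leqslant\pi/4$.

\section{UNIQUENESS UNDER BOUNDED UNCERTAINTY}\label{S3}

In this section, we show that the following condition makes a profile secure.

\begin{assm}\label{A1}
There are $c>0$ and $p>3/2$ such that $\kappa(z)\geqslant c|z|^{-2}(\ln|z|)^p$ for all sufficiently large $z$ with $|\arg z|\leqslant\pi/4$.
\end{assm}

\subsection{Two Preliminary Estimates}

\begin{Lemm}[Weighted estimate]\label{L1}
Let $v\in H^1(0,T;L^2(\mathbb R))\cap L^2(0,T;H^2(\mathbb R))$ vanish at $t=0$, at $t=T$ and for $x\notin[0,2]$. Suppose that $|Lv|\leqslant\frac\lambda2|v|+f$, where $\lambda>0$ and $f\in L^2$. Then, for all $\gamma\geqslant0$ and all $x$,
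\[
|v(x)|_\gamma\leqslant\frac{e^{\lambda x}}{\lambda}\int_0^2e^{-\lambda\xi}|f(\xi)|_\gamma\,d\xi .
\]
\end{Lemm}
\begin{proof}
Let a tilde denote the Laplace transform in time at $z^2=\gamma+i\omega\neq0$, with $\re z>0$. Then $(z^2-\partial_x^2)\tilde v=\widetilde{Lv}$. Since $\tilde v$ has compact support, $\tilde v=G*\widetilde{Lv}$ for every fundamental solution $G$. We choose
\[
G(x)=\frac{e^{-z|x|}}{2z}\quad\text{if }\re z\geqslant\lambda,\qquad G(x)=-\mathbf 1_{x>0}\int_0^x\cosh(z\xi)\,d\xi\quad\text{if }\re z<\lambda .
\]
In both cases $|G(x)|\leqslant e^{\lambda x}/(2\lambda)$. Put $S=\sup_xe^{-\lambda x}|v(x)|_\gamma$, which is finite. Plancherel's theorem and Minkowski's inequality give
\[
S\leqslant\frac1{2\lambda}\int_0^2e^{-\lambda\xi}|Lv(\xi)|_\gamma d\xi\leqslant\frac S2+\frac1{2\lambda}\int_0^2e^{-\lambda\xi}|f(\xi)|_\gamma d\xi.\qedhere
\]
\end{proof}

If $0\in\supp D$, then
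\begin{equation}\label{subexp}
M(\lambda)\geqslant c_\varepsilon e^{-\varepsilon\lambda}\quad\text{for all }\lambda,\varepsilon>0 .
\end{equation}
Assumption~\ref{A1} forces a much stronger property.

\begin{Lemm}[Doubling]\label{L2}
If Assumption~\ref{A1} holds and $0\in\supp D$, then $M(\lambda/2)\leqslant\lambda^CM(\lambda)$ for large $\lambda$.
\end{Lemm}
\begin{proof}
The function $\Phi=\ln M$ is convex and decreasing, and $\Phi'(\lambda)\to0$ by \eqref{subexp}. For large $\lambda$ we have $\kappa\geqslant(2\lambda)^{-2}$ on the disc $|z-\lambda|\leqslant\lambda/2$. Hence $\ln|\widehat D|$ is harmonic there, and
\[
\Phi(\lambda)\geqslant\ln|\widehat D(\lambda)|\geqslant\frac1{2\pi}\int_0^{2\pi}\Phi\Big(\lambda+\frac\lambda2\cos\phi\Big)d\phi-2\ln(2\lambda).
\]
The quantity $\Phi(\lambda+h)-\Phi(\lambda)-h\Phi'(\lambda)$ is non-negative. For $h\geqslant\lambda/4$ it is at least $\frac\lambda8(\Phi'(9\lambda/8)-\Phi'(\lambda))$. Since $\cos\phi\geqslant1/2$ on a third of the circle, we get
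\[
\Phi'(9\lambda/8)-\Phi'(\lambda)\leqslant48\lambda^{-1}\ln(2\lambda).
\]
Summing over the points $(9/8)^j\lambda$ gives $-\Phi'(\lambda)\leqslant C\lambda^{-1}\ln\lambda$. Integration over $[\lambda/2,\lambda]$ finishes the proof.
\end{proof}

\subsection{Main Result on Uniqueness}

\begin{thmm}[Absence of perfect attacks]\label{T1}
Every profile $D\in L^2(0,1)$ that satisfies Assumption~\ref{A1} is secure.
\end{thmm}
\begin{proof}
Suppose that $y=0$ on $(0,T)$, and extend $u$ and $a$ in the same way as $D$. By \eqref{bc}, the extension of $u$ lies in $L^2(0,T;H^2(\mathbb R))$ and satisfies $Lu=au+D\delta$ on $\mathbb R\times(0,T)$.

Let $x_D=\min\supp D$. We use the following unique continuation theorem \cite{SS}: a function of this regularity that satisfies $|Lu|\leqslant C|u|$ on $I\times(0,T)$, and vanishes on $I'\times(0,T)$ for an open subinterval $I'$ of the interval $I$, vanishes on $I\times(0,T)$. It gives $u=0$ for $x<x_D$. Translation does not change $\kappa$, and neither lemma uses the symmetry of $D$. So we may assume $x_D=0$.

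Fix $0<T_2<T_1<T$ and put
\[
\lambda_0=1+4\|a\|_\infty,\qquad P(x)=\inf_{\lambda\geqslant\lambda_0}\frac{e^{\lambda x}M(\lambda)}{\lambda}.
\]

\noindent\textbf{Step 1: Decay towards the sensor.}
For $\lambda\geqslant\lambda_0$, let $\rho(t)=e^{-\lambda(t-T_1)_+/4}-e^{-\lambda(T-T_1)/4}$. Then $\rho(T)=0$ and $|\rho'|\leqslant\frac\lambda4(\rho+e^{-\lambda(T-T_1)/4})$. Therefore
\[
|L(\rho u)|\leqslant\frac\lambda2|\rho u|+|D\delta|+\frac\lambda4e^{-\lambda(T-T_1)/4}|u| .
\]
Lemma~\ref{L1} with $\gamma=0$, together with \eqref{subexp}, gives $|\rho u(x)|_0\leqslant Ce^{\lambda x}M(\lambda)/\lambda$, with $C$ independent of $\lambda$. On $[0,T_1]$ the function $\rho$ has a positive lower bound independent of $\lambda$. Hence
\begin{equation}\label{apriori}
\|u(x,\cdot)\|_{L^2(0,T_1)}\leqslant CP(x).
\end{equation}

\noindent\textbf{Step 2: The attack controls the error term.}
Now let $\rho$ be a fixed smooth cutoff, equal to $1$ on $[0,T_2]$ and to $0$ on $[T_1,T]$. Put
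\[
v=\rho u,\qquad g=av+\rho'u,\qquad N_\gamma=|\rho\delta|_\gamma+e^{-\gamma T_2}.
\]
Then $Lv=g+D\rho\delta$. By \eqref{apriori}, $|\rho'u(\xi)|_\gamma\leqslant Ce^{-\gamma T_2}P(\xi)$. Also $e^{-\lambda\xi}P(\xi)\leqslant M(\lambda)$ for $\lambda\geqslant\lambda_0$. Applying Lemma~\ref{L1} for every $\lambda\geqslant\lambda_0$ gives $|v(x)|_\gamma\leqslant CN_\gamma P(x)$. Thus
\begin{equation}\label{gbound}
|g(x)|_\gamma\leqslant CN_\gamma P(x),
\end{equation}
with $C$ independent of $\gamma$.

\smallskip
\noindent\textbf{Step 3: The error term controls the attack.}
Take the Laplace transform at $z^2=\gamma+i\omega$, with $\gamma$ large. Then $|\arg z|<\pi/4$ and $\lambda:=\re z\geqslant\sqrt\gamma$. Multiplying the transformed equation by $e^{-zx}$ and integrating in $x$ eliminates $\tilde v$:
\begin{equation}\label{moment}
\widehat D(z)\,\widetilde{\rho\delta}=-\int_0^2e^{-z\xi}\tilde g(\xi)\,d\xi .
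\end{equation}
Let $\Gamma_j=\{\omega:2^j\leqslant\lambda<2^{j+1}\}$. Use the values $\lambda$ and $\lambda/2$ in the definition of $P$. Assumption~\ref{A1} and Lemma~\ref{L2} then give, on $\Gamma_j$,
\[
\frac{e^{-\lambda\xi}P(\xi)}{|\widehat D(z)|}\leqslant\frac{C\lambda^2}{j^p}\cdot\frac2\lambda\min\Big\{1,\frac{M(\lambda/2)}{M(\lambda)}e^{-\lambda\xi/2}\Big\}\leqslant\frac{C2^j}{j^p}\min\big\{1,e^{Cj-2^{j-1}\xi}\big\}.
\]
The integral of the last expression over $\xi>0$ is at most $Cj^{1-p}$. By \eqref{gbound}, \eqref{moment} and Minkowski's inequality, $\|\widetilde{\rho\delta}\|_{L^2(\Gamma_j)}\leqslant Cj^{1-p}N_\gamma$. Summing squares yields
\[
|\rho\delta|_\gamma^2\leqslant CN_\gamma^2\sum_{2^{j+1}>\sqrt\gamma}j^{2-2p}.
\]
Since $p>3/2$, the sum tends to zero as $\gamma\to\infty$. Hence $|\rho\delta|_\gamma=o(e^{-\gamma T_2})$, and
\[
\|\delta\|_{L^2(0,T_2)}\leqslant e^{\gamma T_2}|\rho\delta|_\gamma\to0 .
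\]
As $T_2<T$ was arbitrary, $\delta=0$.
\end{proof}

\begin{remm}
Theorem~\ref{T1} also covers plants with a nonlinear reaction term $F(x,t,u)$ that is uniformly Lipschitz in $u$. The difference of two runs then satisfies \eqref{pde} with a bounded $a$.
\end{remm}

\section{CONSTRUCTION OF PERFECT ATTACKS}\label{S4}

The hypothesis on the profile in \cite{RD} has two parts: regularity, and non-vanishing at the sensor. In this section, we show that neither part alone makes a profile secure.

\subsection{Smooth Profiles that Vanish at the Sensor}

\begin{assm}\label{A2}
The profile $D$ is bounded, and it is smooth and positive on $(0,x_0]$ for some $x_0\in(0,1)$. On this interval, the local order of vanishing $m(x)=xD'(x)/D(x)$ is positive and non-increasing, tends to infinity as $x\to0$, and satisfies $|x^km^{(k)}(x)|\leqslant C_km(x)$ for every $k$.
\end{assm}

The logarithmic derivative $\mu=D'/D=m/x$ then satisfies
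\begin{equation}\label{mu}
-\mu'\geqslant\mu/x,\qquad|\mu^{(k)}|\leqslant C_k\mu/x^k .
\end{equation}
Fix angles $0<\theta_1<\theta<\theta_2<\pi/4$. For a small length $\ell>0$, define $z,\lambda,X,n$ and $Z$ by
\[
z=\frac{e^{i\theta}}\ell,\quad\lambda=\re z,\quad\mu(X)=\lambda,\quad n=m(X)=\lambda X,\quad Z=\{\zeta:\re\zeta=\lambda,\ \theta_1\leqslant\arg\zeta\leqslant\theta_2\}.
\]
As $\ell\to0$, we have $X\to0$, $n\to\infty$, $n\leqslant\lambda$ and $X\asymp n\ell$. We call the interval $|x-X|\leqslant\ell$ the \emph{layer}. On the layer, \eqref{mu} gives
\begin{equation}\label{layer}
\mu=\lambda(1+O(1/n)),\quad-\mu'\asymp\frac1{n\ell^2},\quad D(x)\asymp D(X),\quad|D^{(k)}(x)|\leqslant C_k\ell^{-k}D(X).
\end{equation}
Finally, let $w(x,\zeta)=\int_0^2D(\xi)e^{-\zeta|x-\xi|}d\xi$. This function is entire in $\zeta$, and
\begin{equation}\label{w}
\zeta^2w-w_{xx}=2\zeta D,\quad w(0,\zeta)=\widehat D(\zeta),\quad w_x(0,\zeta)=\zeta\widehat D(\zeta),\quad w_x(1,\zeta)=0 .
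\end{equation}

\begin{Lemm}[Estimates on the layer]\label{L3}
Let Assumption~\ref{A2} hold and put $R=w/D$. For small $\ell$, for $x$ in the layer, for $\zeta\in Z$ and for every $N$,
\begin{align}
&e^{\lambda x}M(\lambda)\leqslant Cn\ell D(X),\qquad\kappa(\zeta)\leqslant C_Nn^{-N},\label{Mbound}\\
&R=\frac{2\zeta}{\zeta^2-\mu^2}+O(\ell/n),\qquad R_x=\frac{4\zeta\mu\mu'}{(\zeta^2-\mu^2)^2}+O(n^{-2}).\label{Rasym}
\end{align}
\end{Lemm}
\begin{proof}
Since $\int_0^{x_0}De^{-\lambda\xi}d\xi\geqslant ce^{-\lambda x_0/2}$ and $n\leqslant\lambda$, we have
\begin{equation}\label{far}
e^{-\lambda x_0}\leqslant C_Nn^{-N}\int_0^{x_0}De^{-\lambda\xi}d\xi .
\end{equation}
On $(0,x_0]$, the function $De^{-\lambda\xi}$ is largest at $X$. For $\xi\geqslant2X$ its logarithmic derivative is at most $-\lambda/2$, because $\mu(\xi)\leqslant n/\xi$. Its integral over $(0,x_0)$ is therefore at most $(2X+2/\lambda)D(X)e^{-\lambda X}$. With \eqref{far}, this proves the first bound in \eqref{Mbound}.

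For the remaining bounds we integrate by parts. Let $q_\pm=1/(\mu\pm\zeta)$ on $(0,x_0]$. Since $\im\zeta\asymp\lambda$, we have $|\mu\pm\zeta|\geqslant c(\mu+\lambda)$. Monotonicity of $m$ gives $\xi(\mu(\xi)+\lambda)=m(\xi)+\lambda\xi\geqslant n$. Hence, by \eqref{mu},
\[
|q_\pm^{(k)}(\xi)|\leqslant\frac{C_k\xi^{-k}}{\mu+\lambda}\leqslant\frac{C_k\xi^{1-k}}{n}.
\]
Define $f_0^\pm=1$, $f_{j+1}^\pm=-(q_\pm f_j^\pm)'$ and $h_\pm=q_\pm\sum_{j<N}f_j^\pm$. By induction, $|(f_j^\pm)^{(k)}|\leqslant C_{jk}n^{-j}\xi^{-k}$. The sum telescopes in the identity
\begin{equation}\label{ibp}
\big(h_\pm De^{\pm\zeta\xi}\big)'=(1-f_N^\pm)De^{\pm\zeta\xi}.
\end{equation}
Also $h_\pm D\to0$ as $\xi\to0$. Integrating \eqref{ibp} with the minus sign over $(0,x_0)$, and using \eqref{far}, gives $|\widehat D(\zeta)|\leqslant C_Nn^{-N}M(\lambda)$.

Now take $N=3$. Integrate \eqref{ibp} over $(0,x)$ with the plus sign and over $(x,x_0)$ with the minus sign. We obtain $w=(h_+-h_-)D+r_++r_-$, where
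\[
r_+=e^{-\zeta x}\int_0^xf_3^+De^{\zeta\xi}d\xi,\qquad r_-=e^{\zeta x}\Big(\int_x^{x_0}f_3^-De^{-\zeta\xi}d\xi+c_\zeta\Big),
\]
and $c_\zeta=O(e^{-\lambda x_0})$ does not depend on $x$. On the layer,
\[
|r_\pm|\leqslant Cn^{-3}e^{\lambda x}M(\lambda)\leqslant Cn^{-2}\ell D(x).
\]
Since $r_\pm'=\mp\zeta r_\pm\pm f_3^\pm D$, we also have $|(r_\pm/D)'|\leqslant Cn^{-2}$. The terms with $j\geqslant1$ in $h_\pm$ are $O(\ell/n)$, and their derivatives $-f_{j+1}^\pm$ are $O(n^{-2})$. What remains is $q_+-q_-=2\zeta/(\zeta^2-\mu^2)$, which gives \eqref{Rasym}.
\end{proof}

\begin{thmm}[Perfect attacks for flat profiles]\label{T2}
Let $D$ satisfy Assumption~\ref{A2}, and let $k\geqslant0$ be an integer. Suppose that, for some $\sigma>2+2k$,
\begin{equation}\label{small}
\kappa(\zeta)\leqslant C|\zeta|^{-\sigma}\quad\text{whenever }\theta_1\leqslant\arg\zeta\leqslant\theta_2 .
\end{equation}
Let $T,\varepsilon>0$. For every sufficiently large $\Lambda$ there is a real $a\in C^k([0,1]\times[0,T])$, with $\|a\|_{C^k}\leqslant\varepsilon$, for which
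\begin{equation}\label{chirp}
\delta(t)=2\Lambda t^{-3/2}\exp\Big(-\frac{\Lambda^2\cos2\theta}t\Big)\cos\Big(\theta-\frac{\Lambda^2\sin2\theta}t\Big)
\end{equation}
is a perfect attack on $(0,T)$. In particular, $D$ is fragile.

If Assumption~\ref{A2} holds and $m(x)\geqslant x^{-c}$ near $0$ for some $c>0$, then \eqref{small} holds for every $\sigma$, and $a$ is $C^\infty$.
\end{thmm}
\begin{proof}
We build two exact solutions driven by \eqref{chirp}, one for each end of the rod, and join them across the layer. We then make the joining error divisible by the solution. Throughout, $\ell=t/\Lambda$ with $\Lambda\geqslant1$. Thus $\ell\leqslant T/\Lambda$ is uniformly small, and the layer moves with $t$. All constants are independent of $t$ and $\Lambda$. Fix $\sigma'\in(2+2k,\sigma)$.

\smallskip
\noindent\textbf{Step 1: Two exact solutions.}
For an entire function $F$ of polynomial growth on vertical strips, set
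\[
\mathcal I[F](t)=\frac1{i\sqrt\pi}\int e^{t\zeta^2-2\Lambda e^{i\theta}\zeta}F(\zeta)\,d\zeta ,
\]
where the integral runs upwards along any vertical line. Then $\partial_t\mathcal I[F]=\mathcal I[\zeta^2F]$. Choosing the line through $z=\Lambda e^{i\theta}/t$ gives $\mathcal I[F]=E\langle F\rangle$, where
\[
E(t)=t^{-1/2}e^{-\Lambda^2e^{2i\theta}/t},\qquad\langle F\rangle=\sqrt{t/\pi}\int_{\mathbb R}e^{-t\omega^2}F(z+i\omega)\,d\omega .
\]
In this Gaussian average, $\ell\omega$ has variance at most $\ell/2$. So the range $|\ell\omega|>\ell^{1/4}$ contributes $O(\ell^N)$ to $\langle|\ell\zeta|^j\rangle$, for all $j$ and $N$. In the remaining range, $\zeta\in Z$ and $\zeta=z(1+O(\ell^{1/4}))$.

Define $U=\mathcal I[w(x,\cdot)]$ and $H=\mathcal I[e^{\zeta x}\widehat D(\zeta)]$. By \eqref{w},
\[
LU=2zE\,D,\qquad LH=0,\qquad U_x(1,t)=0,\qquad(U-H)(0,t)=(U-H)_x(0,t)=0 .
\]
The attack \eqref{chirp} equals $\re(2zE)$.

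Let $\chi_0$ be a smooth real function, equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[1/2,\infty)$. Put
\[
\chi=\chi_0\big((x-X)/\ell\big),\qquad V=U-\chi H,\qquad v=\re V,\qquad g=-\re L(\chi H).
\]
Then $Lv=D\delta+g$ and $v(0,t)=v_x(0,t)=v_x(1,t)=0$. The error $g$ is supported in $|x-X|\leqslant\ell/2$.

\smallskip
\noindent\textbf{Step 2: Size of the error.}
For a positive function $B(t)$, write $F\in S(B)$ if, for all $j,r$, there is a constant $C$ such that
\[
|\partial_x^j\partial_t^rF|\leqslant Cn^C\ell^{-j-2r}B\quad\text{on the layer}.
\]
Write $F\in S_0(B)$ if these bounds hold with $n^{-N}$ in place of $n^C$, for every $N$. Leibniz's rule gives $S(B)S(B')\subset S(BB')$ and $S_0(B)S(B')\subset S_0(BB')$. If $F\in S(B)$ and $|F|\geqslant cn^{-2}B$, then $1/F\in S(1/B)$.

By \eqref{mu}, $\ln\mu$, regarded as a function of $\ln x$, has slope at most $-1$ and bounded derivatives of every positive order. Inverting it gives $|d^rX/d\ell^r|\leqslant C_rX\ell^{-r}$. Since $d\ell/dt\leqslant1$, it follows that $\chi\in S(1)$.

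Put $A=|E|\ell D(X)$. On the whole line $\re\zeta=\lambda$, the quantities $|w|$, $|w_x/\zeta|$ and $|e^{\zeta x}\widehat D|$ are at most $e^{\lambda x}M(\lambda)$. By \eqref{layer}, \eqref{w} and \eqref{Mbound}, we get $|\partial_x^jw|\leqslant C_j|\zeta|^jn\ell D(X)$ on the layer. Hence $U\in S(A)$.

On $Z$, a weighted geometric mean of \eqref{small} and the second bound in \eqref{Mbound} gives $\kappa\leqslant C_Nn^{-N}\ell^{\sigma'}$. Since $\partial_x^j\partial_t^rH=E\langle\zeta^{j+2r}e^{\zeta x}\widehat D\rangle$, we conclude that
\begin{equation}\label{classes}
H\in S_0(\ell^{\sigma'}A),\qquad v\in S(A),\qquad g\in S_0(\ell^{\sigma'-2}A).
\end{equation}

\noindent\textbf{Step 3: The zeros of $v$ in the layer are simple.}
We have $U=ED\langle R\rangle$. By \eqref{layer}, \eqref{Rasym} and the concentration of the Gaussian,
\[
\langle R\rangle=\frac{2z}{z^2-\lambda^2}(1+o(1)),\qquad\langle R_x\rangle=\frac{4z\lambda\mu'}{(z^2-\lambda^2)^2}(1+o(1)),
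\]
uniformly on the layer as $\ell\to0$. Here the two main terms have sizes $\ell$ and $1/n$, so they dominate the errors in \eqref{Rasym}. Therefore $|U|\asymp A$ and
\[
\frac{U_x}U=\mu+\frac{2\ell\mu'\cos\theta}{e^{2i\theta}-\cos^2\theta}(1+o(1)).
\]
The number $e^{2i\theta}-\cos^2\theta$ is fixed and not real. Hence $\ell|U_x|\leqslant CA$ and $\ell|\im(\overline UU_x)|\geqslant cA^2/n$.

By \eqref{classes}, $|\chi H|+\ell|(\chi H)_x|\leqslant Cn^{-2}A$. So $V$ satisfies the same three bounds as $U$. Since $\im(\overline VV_x)=v\im V_x-v_x\im V$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Q}
Q:=v^2+\ell^2v_x^2\geqslant cA^2/n^2\quad\text{on the layer}.
\end{equation}

\noindent\textbf{Step 4: Making the error divisible by the solution.}
Set
\[
\psi=\frac{\ell^2g}{2Q},\qquad u=v+\psi v^2,
\]
with $\psi=0$ outside the layer. By \eqref{classes} and \eqref{Q}, $\psi\in S_0(\ell^{\sigma'}/A)$. In particular, $|\psi v|\leqslant1/2$ for large $\Lambda$. We have
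\[
L(\psi v^2)=v^2L\psi+2\psi vLv-4\psi_xvv_x-2\psi v_x^2,\qquad g-2\psi v_x^2=gv^2/Q .
\]
Consequently $Lu=au+D\delta$, where
\[
a=\frac{gv/Q+vL\psi+2\psi Lv-4\psi_xv_x}{1+\psi v}\in S_0(\ell^{\sigma'-2})
\]
on the layer, and $a=0$ elsewhere. This function is real, and it is smooth for $t>0$. Its derivatives of order at most $k$ are $O((t/\Lambda)^{\sigma'-2-2k})$. So it extends to a $C^k$ function up to $t=0$, with norm at most $\varepsilon$ for large $\Lambda$.

Near both ends of the rod $u=v$, so the boundary conditions hold and $y=0$. It remains to check the initial condition. On $\re\zeta=\lambda$, the functions $w$ and $w_x/\zeta$ are bounded for all $x$. By \eqref{Mbound}, $e^{\zeta x}\widehat D$ is bounded for $x\leqslant X+\ell$. Hence $u,u_x,u_{xx}$ and $u_t$ are $O(\ell^{-C}|E|)$ on $[0,1]$. For fixed $\Lambda$ this tends to zero as $t\to0$, because $\cos2\theta>0$. Thus $u$ solves \eqref{pde}--\eqref{bc}, and $\delta$ is a perfect attack.

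Finally, suppose that $m(x)\geqslant x^{-c}$. Then $n\geqslant(\lambda/n)^c$, so $n\geqslant\lambda^{c/(1+c)}$. The second bound in \eqref{Mbound} now gives \eqref{small} for every $\sigma$. The same function $a$ then lies in $S_0(\ell^{\sigma'-2})$ for every $\sigma'$, so it is $C^\infty$ up to $t=0$.
\end{proof}

\subsection{A Profile that is Bounded Away from Zero}

\begin{thmm}[Perfect attacks for a positive profile]\label{T3}
There is a profile $D$, continuous on $(0,1]$ and lying between two positive constants, with the following property. For every $\varepsilon>0$ there are a real $a$, with $\|a\|_\infty\leqslant\varepsilon$ and $a=0$ for $t\geqslant\varepsilon$, and a function $\delta\in C^\infty[0,\infty)$ that is a perfect attack on $(0,T)$ for every $T>0$.
\end{thmm}
\begin{proof}
We give the unperturbed plant a sequence of double zeros $i\omega_j$. Each one provides an invisible oscillation whose amplitude may vary linearly in time. We change the slopes of these amplitudes only at times when the state is positive on all of $(0,1]$.

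\smallskip
\noindent\textbf{Step 1: One scale.}
Choose $f$ that vanishes outside $[0,1]$, is smooth and positive on $(0,1)$, equals $x^3$ near $0$, and equals $(1-x)^4$ near $1$. Both $f''$ and $f''''$ are non-negative near the endpoints. So for a large constant $\omega_*$,
\[
f''+\omega_*f\geqslant0\quad\text{and}\quad f''''+\omega_*^2f\geqslant0\quad\text{on }(0,1).
\]
Multiply $f$ by a positive constant so that the distribution $\nu=f''''+\omega_*^2f$ is a probability measure. It consists of a bounded density and an atom of mass $c_0\in(0,1)$ at $0$. The function $K=f''+i\omega_*f$ satisfies
\begin{equation}\label{K}
K''-i\omega_*K=\nu,\qquad0\leqslant\arg K\leqslant\frac{3\pi}4\ \text{ on }(0,1),\qquad\int_0^x|K|\asymp\min(x,1)^2 .
\end{equation}
Let $h(x)=1+(c_0^{-2}-1)(1-x)_+$ for $x\geqslant0$, and $h(x)=0$ for $x<0$. Put $d=h*\nu*\nu$. On $[0,\infty)$, both $h$ and $d$ are Lipschitz and take values in $[c_0^2,c_0^{-2}]$. Both equal $1$ on $[3,\infty)$. Moreover $h(0)=c_0^{-2}$ and $d(0)=1$.

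\smallskip
\noindent\textbf{Step 2: The profile.}
For $j\geqslant j_0$, with $j_0$ large, put
\[
\ell_j=2^{-j^2},\quad\omega_j=\omega_*\ell_j^{-2},\quad K_j(x)=\ell_jK(x/\ell_j),\quad h_j(x)=h(x/\ell_j),\quad d_j(x)=d(x/\ell_j).
\]
Let $\nu_j$ be the image of $\nu$ under $x\mapsto\ell_jx$. Then $K_j''-i\omega_jK_j=\nu_j$ and $d_j=h_j*\nu_j*\nu_j$.

For functions of bounded variation that vanish on $x<0$, the product $F\star G=(F*G)'$ is commutative and associative. Consider $F_r=G_{j_0}\star\cdots\star G_r$, where $G_j=d_j$ except for at most one index, at which $G_j=h_j$. For $x\geqslant0$,
\[
F_r(x)=F_{r-1}(x)+F_{r-1}(0)(G_r(x)-1)+\int_0^xF_{r-1}'(\xi)\,(G_r(x-\xi)-1)\,d\xi .
\]
Hence $F_r(0)\in\{1,c_0^{-2}\}$. The Lipschitz constants on $[0,\infty)$ satisfy $\operatorname{Lip}F_r\leqslant C/\ell_r+C\operatorname{Lip}F_{r-1}$. Since $\ell_r/\ell_{r-1}=2\cdot4^{-r}$, induction gives $\operatorname{Lip}F_r\leqslant2C/\ell_r$ when $j_0$ is large. It follows that
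\[
F_r=F_{r-1}+O(4^{-r})\ \text{ on }[3\ell_r,\infty),\qquad F_r=F_{r-1}(0)G_r+O(4^{-r})\ \text{ on }[0,3\ell_r].
\]
The constants do not depend on $j_0$ or on the exceptional index. So for large $j_0$ we have $c_0^2/2\leqslant F_r\leqslant2c_0^{-4}$ on $[0,\infty)$, and $F_r$ converges locally uniformly on $(0,\infty)$. Also $F_r=1$ for $x\geqslant3\sum_j\ell_j$, and we arrange that $5\sum_j\ell_j<1$.

Let $D$ be the limit with no exceptional index. Its restriction to $(0,1]$ is our profile. Let $D_j$ be the limit with exceptional index $j$. These functions obey the same bounds as $F_r$, and bounded convergence gives $D=D_j*\nu_j*\nu_j$.

\smallskip
\noindent\textbf{Step 3: Invisible oscillations.}
Define $w_j=D_j*\nu_j*K_j$ and $v_j=D_j*K_j*K_j$. Then
\begin{equation}\label{chain}
w_j''-i\omega_jw_j=D,\qquad v_j''-i\omega_jv_j=w_j .
\end{equation}
Both functions are $C^1$, vanish for $x\leqslant0$, and are constant near $x=1$. Put
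\[
W_j=\min(x,\ell_j)^2,\qquad\phi_j(t)=\omega_jt-3\pi/8,\qquad\tau_j=2\pi/\omega_j .
\]
If $\dist(t,\tau_j\mathbb Z)\leqslant\tau_j/32$, then $|\arg(e^{i\phi_j}K_j)|\leqslant7\pi/16$ by \eqref{K}. Since $D_j*\nu_j\asymp1$ on $(0,\infty)$, we obtain for $x\geqslant0$
\begin{equation}\label{sign}
|w_j|\leqslant CW_j,\quad|v_j|\leqslant C\ell_j^2W_j,\quad\re(e^{i\phi_j}w_j)\geqslant cW_j\ \text{ if }\dist(t,\tau_j\mathbb Z)\leqslant\frac{\tau_j}{32}.
\end{equation}
For any smooth real amplitude $b(t)$, \eqref{chain} gives
\begin{equation}\label{mode}
L\big[e^{i\phi_j}(bw_j+b'v_j)\big]=e^{i\phi_j}(-bD+b''v_j).
\end{equation}

\noindent\textbf{Step 4: Passing between frequencies.}
The ratio $\tau_j/\tau_{j+1}=4^{2j+1}$ is an integer. Hence the last inequality in \eqref{sign} holds for both $j$ and $j+1$ on the set
\[
\mathcal G_j=\{t:\dist(t,\tau_j\mathbb Z)\leqslant\tau_{j+1}/32\}.
\]
Fix a large $J\geqslant j_0$, and for $j\geqslant J$ let $I_j=[2^{-j},2^{1-j}]$. Take a smooth non-decreasing function that passes from $0$ to $1$ in the middle third of $I_j$, with first and second derivatives $O(4^j)$. Interpolate it linearly at the points of $\tau_j\mathbb Z$. The jumps in slope are then $O(4^j\tau_j)$. Mollify with a non-negative kernel of radius $\tau_{j+1}/32$.

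The resulting function $s_j$ passes from $0$ to $1$ inside $I_j$. Its second derivative vanishes outside $\mathcal G_j$, and $|s_j'|+|s_j''|\leqslant C4^{3j}$. Set $s_{J-1}=0$, $B_J=1$, $B_{j+1}=\ell_jB_j$ and $b_j=B_j(s_j-s_{j-1})$. Define
\[
u=\re\sum_{j\geqslant J}e^{i\phi_j}(b_jw_j+b_j'v_j),\qquad\delta=-\sum_{j\geqslant J}b_j\cos\phi_j,\qquad g=\re\sum_{j\geqslant J}e^{i\phi_j}b_j''v_j .
\]
On $I_j$, the only non-zero amplitudes are $b_j=B_js_j$ and $b_{j+1}=B_{j+1}(1-s_j)$. For $t\geqslant2^{1-J}$, only the constant amplitude $b_J=1$ remains. By \eqref{mode}, $Lu=D\delta+g$. Also $u(0,t)=u_x(0,t)=u_x(1,t)=0$.

The error $g$ vanishes unless $t\in I_j\cap\mathcal G_j$ for some $j$. Fix such a time. Since $W_{j+1}\leqslant W_j\leqslant4^{2j+1}W_{j+1}$, \eqref{sign} gives
\[
\sum_{r=j}^{j+1}(|b_r'|+|b_r''|)|v_r|\leqslant C4^{5j}\ell_j^2B_jW_{j+1}=\varepsilon_jB_{j+1}W_{j+1},\qquad\varepsilon_j=C2^{10j-j^2}.
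\]
As $b_j+b_{j+1}\geqslant B_{j+1}$, we obtain
\[
u\geqslant(c-\varepsilon_j)B_{j+1}W_{j+1},\qquad|g|\leqslant\varepsilon_jB_{j+1}W_{j+1}.
\]
Put $a=g/u$ where $g\neq0$, and $a=0$ elsewhere. For large $J$ this is well defined, $\|a\|_\infty\leqslant\varepsilon$, and $a=0$ for $t\geqslant\varepsilon$. By construction, $Lu=au+D\delta$.

By \eqref{chain} and \eqref{sign}, the functions $u,u_x,u_{xx},u_t$ are $O(B_j)$ on $I_j$. So $u$ has the required regularity, and $u(\cdot,0)=0$. On $I_j$ we also have $|\delta^{(k)}|\leqslant C_kB_j\tau_{j+1}^{-k}$. This tends to zero for each $k$, because $B_j=2^{-j^3/3+O(j^2)}$. Thus $\delta\in C^\infty[0,\infty)$. Near each point $t=2^{-j}$ it is a non-zero sinusoid, so it is a perfect attack on every horizon.
\end{proof}

\section{CASE STUDIES}\label{S5}

In this section, we apply the theorems to three families of actuators. The studies are analytical. The first contains every profile allowed in \cite{RD}, as well as indicator functions of intervals away from the sensor.

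\begin{corr}[Edges of finite order]\label{C1}
Let $D\in L^2(0,1)$ vanish on $(0,x_D)$, where $0\leqslant x_D<1$. Suppose that $D(x_D+x)/x^r\to c_1\neq0$ as $x\downarrow0$, for some $r\geqslant0$. Then $D$ is secure.
\end{corr}
\begin{proof}
Rescaling the integration variable by $|z|$ gives
\[
e^{zx_D}\widehat D(z)=c_1\Gamma(r+1)z^{-r-1}(1+o(1)),
\]
uniformly in $|\arg z|\leqslant\pi/4$. The same formula holds for $M$, with $|c_1|$. Thus $\kappa(z)=(\cos\arg z)^{r+1}+o(1)$, and Theorem~\ref{T1} applies.
\end{proof}

The second study locates the transition from secure to fragile.

\begin{corr}[Exact threshold]\label{C2}
For $b>0$, let $D(x)=2^{-b(\log_2x)^2}$, which belongs to $C^\infty[0,1]$. This profile is secure if $b\leqslant2$ and fragile if $b>2$. If $b>2+2k$, the perturbation can be taken arbitrarily small in $C^k$.
\end{corr}
\begin{proof}
Put $\beta=b/\ln2$ and $F(z)=\int_0^\infty e^{-\beta\ln^2\xi-z\xi}d\xi$. Then $\widehat D(z)=F(z)+O(e^{-\re z})$ for $\re z\geqslant1$, and $M(\lambda)=\widehat D(\lambda)$.

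For large $r$, define $Y$ and $N$ by $N=rY=2\beta\ln(1/Y)$. Then $N\to\infty$ and $Y\asymp r^{-1}\ln r$. For real $\tau$, the substitution $\xi=Ye^{s-\tau}$ gives
\[
F(re^\tau)=e^{-\tau-\beta\tau^2}\,Y^{1+2\beta\tau}\,e^{-\beta\ln^2Y-N}\int_{\mathbb R}e^{(1+2\beta\tau)s-\beta s^2}e^{-N(e^s-1-s)}ds .
\]
By analytic continuation, this also holds for $|\im\tau|\leqslant\pi/4$. By Laplace's method, the last integral is $\sqrt{2\pi/N}\,(1+o(1))$, uniformly for bounded $\tau$. Hence $|F(re^\tau)|\asymp Y^{2\beta\re\tau}F(r)$. Moreover $F(r)\geqslant e^{-C\ln^2r}$, so the error $O(e^{-\re z})$ is negligible. Taking $\tau=i\theta$ and $\tau=\ln\cos\theta$, we find
\begin{equation}\label{lognormal}
\kappa(re^{i\theta})\asymp\Big(\frac{\ln r}r\Big)^{2b\log_2(1/\cos\theta)},\quad\text{uniformly for }|\theta|\leqslant\pi/4 .
\end{equation}
The exponent increases with $|\theta|$ and equals $b$ at $|\theta|=\pi/4$.

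If $b\leqslant2$, Assumption~\ref{A1} holds with $p=2$, and Theorem~\ref{T1} applies. If $b>2+2k$, then \eqref{small} holds with some $\sigma>2+2k$ once $\theta_1$ is close to $\pi/4$. Assumption~\ref{A2} holds with $m(x)=2\beta\ln(1/x)$ and $x_0=1/2$, so Theorem~\ref{T2} applies.
\end{proof}

By \eqref{lognormal}, these profiles satisfy $\kappa(z)\geqslant c|z|^{-b}(\ln|z|)^b$ for large $z$ in the sector. Therefore Theorem~\ref{T1} becomes false if $|z|^{-2}$ in Assumption~\ref{A1} is replaced by $|z|^{-b}$ for any $b>2$.

The last study shows that adding sensors outside the actuator need not help.

\begin{corr}[Attack confined to the actuator]\label{C3}
Let $0<x_1<x_2<1$. Let $D(x)=\exp\big(-1/((x-x_1)(x_2-x))\big)$ on $(x_1,x_2)$, and $D=0$ elsewhere. For all $T,\varepsilon>0$ and every $k$, there are a real $a\in C^\infty([0,1]\times[0,T])$ with $\|a\|_{C^k}\leqslant\varepsilon$ and a smooth non-zero attack such that $u(x,t)=0$ for all $x\notin(x_1,x_2)$ and $0\leqslant t\leqslant T$.
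\end{corr}
\begin{proof}
A translation and a parabolic rescaling turn $(x_1,x_2)$ into $(0,2)$. The profile becomes $\exp(-c/(x(2-x)))$, which is symmetric about $x=1$. Its local order of vanishing is
\[
m(x)=\frac{2c(1-x)}{x(2-x)^2}.
\]
So Assumption~\ref{A2} holds for small $x_0$, and the last part of Theorem~\ref{T2} applies on $[0,1]$.

Reflect $u$ and $a$ about $x=1$, and extend them by zero. Since $u(0,t)=u_x(0,t)=u_x(1,t)=0$, the equation then holds on the whole line. The extended coefficient is smooth, because $a$ vanishes near $x=0$ and $x=1$ for $t>0$, and vanishes to infinite order at $t=0$. Undoing the rescaling proves the claim.
\end{proof}

\section{CONCLUSION}\label{S6}

We have examined how far the uniqueness of stealthy attacks in \cite{RD} can be extended. For time-independent reaction coefficients, it holds for every non-zero profile. For bounded coefficients that depend on space and time, it holds under a lower bound on the cancellation ratio $\kappa$, and the exponent $2$ in that bound is optimal. Without such a bound, suitably chosen small real perturbations can admit perfect attacks. This happens for the standard smooth bump on any finite horizon, and for a profile bounded away from zero on the infinite horizon. Our two conditions on $\kappa$ do not classify all profiles, and a necessary and sufficient condition for general $L^2$ profiles is left open.

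\end{document}
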